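# A SHORT PROOF OF THE DYER–FRIEZE–McDIARMID INEQUALITY

Claude

*Autonomous unpublished manuscript*

We give a short proof of the inequality of Dyer, Frieze and McDiarmid for the expected minimum of a linear program whose costs are independent, non-negative and satisfy their condition on conditional means. The proof varies one cost at a time and then applies Euler's identity. It uses neither duality nor conditioning on an optimal basis. We also give a direct proof of their lower bound for branch-and-bound with the Frieze–Yadegar relaxation, on quadratic assignment problems with independent uniform costs. This bound, which holds with probability tending to one, is raised from $n^{(1-o(1))n/4}$ to $n^{(1-o(1))n/2}$ nodes.

*Key words:* Random linear program, expected optimal value, Euler's identity, quadratic assignment problem, branch-and-bound.

## 1. Introduction

Our subject is the optimal value $z^*$ of the linear program

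$$
\begin{aligned}
&\text{minimise} && c\cdot x\\
&\text{subject to} && Ax=b,\quad x\ge 0,
\end{aligned}\tag{1.1}
$$

in which the $m\times n$ matrix $A$ and the vector $b$ are fixed, while the costs $c_1,\dots,c_n$ are random, independent and non-negative. Dyer, Frieze and McDiarmid [5] showed that any one feasible point yields a bound on $E(z^*)$ with only $m$ terms. For uniform costs their result reads as follows.

**Theorem 1.1** ([5]). *If the costs are independent and uniform on $[0,1]$, then every fixed feasible point $\hat x$ of* (1.1) *satisfies*

$$E(z^*)\le m\max_j \hat x_j. \tag{1.2}$$

This contains Karp's bound of 2 for the random assignment problem [8], which improved Walkup's bound of 3 [13]. The proof in [5] develops Karp's method. After a reduction to a non-degenerate program of full row rank, the space of costs is divided according to the optimal basis. One conditions on that basis and on its costs, finds the conditional law of the other costs from the reduced cost criterion, and evaluates $E(c\cdot\hat x)$ in two ways. The other treatments known to us take the same route: see Steele [12, Chapter 4], and the adaptation to lower bounds by Chrétien and Corset [2].

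In Section 2 we prove the general inequality [5, Theorem 2.1] by a different argument. We regard $E(z^*)$ as a function of $\hat x$, and bound its $j$th partial derivative by a multiple of the probability that the optimum uses the variable $x_j$. At most $m$ variables are used, so Euler's identity for homogeneous functions finishes the proof. From linear programming we need only that the minimum is attained at a vertex, and that a vertex has at most $m$ non-zero coordinates.

Fixing all costs but one, and looking at the threshold below which the remaining variable is used, is a known device. The closest instance that we know is the participation lemma of Linusson and Wästlund [9] for assignments with exponential costs. It expresses the probability that an entry is used through the effect of setting its cost to zero. Here we compare that probability with the effect of changing the right hand side. A related count, of constraints left out one at a time, underlies the sampling bounds of Gärtner and Welzl [7] and of Calafiore and Campi [1].

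The principal application in [5] is to branch-and-bound for quadratic assignment problems with independent uniform costs. In Section 3 we prove that result directly, for the same relaxation and with twice the exponent. The tail estimates for $z^*$ in [5] are not needed for this, and we do not reprove them.

## 2. Main results

We begin with the general inequality, from which Theorem 1.1 will follow.

**Theorem 2.1** ([5]). *Let the costs $c_j$ be independent and non-negative, with means $\mu_j$. Let $0<\beta\le1$, and assume that for each $j$*

$$E(c_j\mid c_j\ge h)\ge \mu_j+\beta h \tag{2.1}$$

*whenever $h>0$ and $\Pr(c_j\ge h)>0$. Then every fixed feasible point $\hat x$ of* (1.1) *satisfies*

$$\beta E(z^*)\le W(\hat x),\qquad\text{where}\quad W(u)=\max_{|S|\le m}\ \sum_{j\in S}\mu_ju_j. \tag{2.2}$$

Thus $W(\hat x)$ is the sum of the $m$ largest numbers $\mu_j\hat x_j$, which is how the bound is written in [5].

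**Proof.** Deleting the variables with $\hat x_j=0$ cannot decrease $z^*$ and does not alter $W(\hat x)$. So we may take all $\hat x_j>0$. We may then take all $\mu_j$ finite, as otherwise (2.2) is trivial. For $u$ in the open positive orthant put

$$z(c,u)=\min\{c\cdot x: Ax=Au,\ x\ge0\},\qquad F(u)=E\,z(c,u).$$

Then $F(\hat x)=E(z^*)$, and $F$ is finite since $0\le z(c,u)\le c\cdot u$. Feasible solutions may be added and scaled, so $F$ is convex and $F(\lambda u)=\lambda F(u)$ for $\lambda>0$. A finite convex function on an open convex set is continuous, and is differentiable on a dense subset [11, Theorems 10.1 and 25.5]. As $W$ is continuous, it suffices to prove $\beta F(u)\le W(u)$ at a point $u$ where $F$ is differentiable.

Fix such a $u$. List the vertices of $\{x\ge0:Ax=Au\}$, and let $x^*=x^*(c)$ be the first optimal one. We shall show that

$$\beta\,\frac{\partial F}{\partial u_j}(u)\le\mu_j\Pr(x_j^*>0). \tag{2.3}$$

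This is enough. Indeed $x^*$ has at most $m$ non-zero coordinates, so differentiating $F(\lambda u)=\lambda F(u)$ at $\lambda=1$ gives

$$\beta F(u)=\beta\sum_j u_j\frac{\partial F}{\partial u_j}(u)\le E\sum_{j:\,x_j^*>0}\mu_ju_j\le W(u).$$

To prove (2.3), fix every cost except $c_j$, and write $z_t(\cdot)$ for $z(c,\cdot)$ when $c_j=t$. Let $T$ be the set of values $t\ge0$ of $c_j$ for which $x_j^*=0$. Put $h=\inf T$, with $h=\infty$ if $T$ is empty. Let $u'=u-\varepsilon e_j$, where $e_j$ is the $j$th unit vector and $0<\varepsilon<u_j$. We claim that

$$z(c,u)-z(c,u')\le\varepsilon\min(c_j,h). \tag{2.4}$$

Adding $\varepsilon e_j$ to a solution for $u'$ gives a solution for $u$. Hence $z_t(u)\le z_t(u')+\varepsilon t$ for all $t\ge 0$, which settles the case $c_j\le h$. If $c_j>h$, take any $t\in T$ with $t<c_j$. The optimum chosen at $t$ does not use $x_j$, so its cost is unchanged when $t$ is raised to $c_j$. Therefore

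$$z(c,u)\le z_t(u)\le z_t(u')+\varepsilon t\le z(c,u')+\varepsilon t,$$

and the infimum over such $t$ gives (2.4).

Now average over $c_j$ alone, with $h$ fixed. We have

$$\beta E\min(c_j,h)\le\mu_j\Pr(c_j<h). \tag{2.5}$$

This is immediate if $h=0$ or $\Pr(c_j\ge h)=0$. In the remaining case it follows from (2.1) and $\beta\le1$, since

$$\mu_j\ge E\big(c_j\mathbf 1_{\{c_j<h\}}\big)+(\mu_j+\beta h)\Pr(c_j\ge h)\ge\beta E\min(c_j,h)+\mu_j\Pr(c_j\ge h).$$

Finally, $c_j<h$ implies $x_j^*>0$. Combining (2.4) with (2.5), and then averaging over the other costs, we obtain by independence

$$\beta\,\big(F(u)-F(u-\varepsilon e_j)\big)\le\varepsilon\,\mu_j\Pr(x_j^*>0).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$ to get (2.3). $\square$

A cost uniform on $[0,1]$ has $E(c_j\mid c_j\ge h)=\frac12+\frac12h$ for $0<h<1$. Theorem 1.1 is therefore the case $\mu_j=\beta=\frac12$. An exponential cost satisfies (2.1) with $\beta=1$, and this gives the other special case noted in [5].

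**Corollary 2.2.** *If the costs are independent exponential variables with rates $\lambda_j$, then every fixed feasible point $\hat x$ of* (1.1) *satisfies*

$$E(z^*)\le\max_{|S|\le m}\sum_{j\in S}\hat x_j/\lambda_j .$$

The proof assumes nothing about the rank of $A$ or the boundedness of the feasible region. It also allows the costs to have atoms, so that several vertices may be optimal with positive probability.

The move from $\hat x$ to $u$ takes the place of the perturbation used in [5] to remove degeneracy. The density statement behind it is elementary, and we recall the standard argument. Take any closed ball about $\hat x$ inside the open orthant. For large $K$ the function $F(u)-K|u-\hat x|^2$ attains its maximum over the ball at an interior point $u$. Put $g=2K(u-\hat x)$. For small $v$, maximality gives

$$F(u\pm v)\le F(u)\pm g\cdot v+K|v|^2,$$

while convexity gives $F(u+v)\ge2F(u)-F(u-v)$. Hence $|F(u+v)-F(u)-g\cdot v|\le K|v|^2$, and $F$ is differentiable at $u$.

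**Example.** The $k\times k$ assignment problem has $2k$ constraints and the feasible point $\hat x_{ij}=1/k$. For independent costs that are uniform on $[0,1]$, or exponential with mean 1, we recover $E(z^*)\le2$.

This example also shows why we must move away from $\hat x$. An optimal assignment uses only $k$ variables, so differentiability at $\hat x$ would give $E(z^*)\le1$. But for $k=2$ and exponential costs,

$$E(z^*)=\int_0^\infty(1+t)^2e^{-2t}\,dt=\tfrac54 .$$

## 3. Branching on quadratic assignment problems

We turn to the application in [5]. For $n\times n$ matrices $X,Y$ let $X\otimes Y$ be the array with entries $X_{ij}Y_{kl}$, and write $a\cdot y=\sum a_{ijkl}y_{ijkl}$. The quadratic assignment problem is

$$\text{minimise}\quad \zeta(P)=a\cdot(P\otimes P)\quad\text{over all } n\times n \text{ permutation matrices }P. \tag{3.1}$$

Let $\zeta_{\min}$ be its optimal value. The relaxation of Frieze and Yadegar [6], as used in [5], is

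$$
\begin{aligned}
&\text{minimise} && a\cdot y\\
&\text{subject to} && \sum_i x_{ij}=1,\qquad \sum_j x_{ij}=1,\\
&&& \sum_i y_{ijkl}=x_{kl},\qquad \sum_j y_{ijkl}=x_{kl},\\
&&& \sum_k y_{ijkl}=x_{ij},\qquad \sum_l y_{ijkl}=x_{ij},\\
&&& y_{ijij}=x_{ij},\qquad x\ge0,\quad y\ge0,
\end{aligned}\tag{3.2}
$$

each constraint holding for all values of its free indices. Note that $(P,P\otimes P)$ is feasible for every permutation matrix $P$.

We consider branch-and-bound trees that bound by (3.2) and branch by adding linear constraints on $x$ alone, without losing any permutation matrix. Setting a variable $x_{ij}$ to 0 or 1, as in [5], is a special case. A node may be closed when its program is infeasible, or has value at least the cost of some assignment. Thus the leaves of a completed tree define convex sets $C$ of matrices with two properties:

(i) every permutation matrix lies in one of the sets $C$;

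(ii) if $(x,y)$ is feasible for (3.2) and $x$ lies in one of the sets $C$, then $a\cdot y\ge\zeta_{\min}$.

**Theorem 3.1.** *Let the $a_{ijkl}$ be independent and uniform on $[0,1]$. With probability $1-o(1)$ as $n\to\infty$, every completed branch-and-bound tree for* (3.1) *that bounds by* (3.2) *and branches by linear constraints on $x$ has at least $n^{(1-o(1))n/2}$ leaves.*

Theorem 3.1 of [5] gives $n^{(1-o(1))n/4}$ nodes for branching on single variables. We shall find many permutation matrices of which few can share a leaf, because their midpoints are too cheap. This way of counting leaves is known; see for example Dey, Dubey and Molinaro [3] and Dey and Shah [4]. The comparison with $\zeta_{\min}$ by concentration and a union bound follows [5].

We use McDiarmid's bounded differences inequality [10]. Let $f$ be a function of at most $N$ independent variables, and suppose that altering one of them changes $f$ by at most 1. Then for $\tau>0$

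$$\Pr(|f-Ef|\ge\tau)\le2\exp(-2\tau^2/N). \tag{3.3}$$

**Proof of Theorem 3.1.** Let $n$ be large, and put

$$s=\lfloor n^{1/2}/\log^3n\rfloor,\qquad \tau=\tfrac1{48}n^{3/2}\log n,$$

with natural logarithms. Divide $\{1,\dots,n\}$ into blocks of size $s$ and at most one smaller block. Let $\Pi$ be the set of matrices of permutations that map each block to itself. Then

$$|\Pi|\ge(s!)^{\lfloor n/s\rfloor}\ge(s/e)^{n-s}=n^{(1-o(1))n/2}.$$

Call $P,Q\in\Pi$ *distant* if they differ in $d\ge n/\log n$ rows, and consider such a pair. Let $P_r,Q_r$ be obtained from $P,Q$ by setting the entries outside the $r$th diagonal block to zero, and let $D_r=P_r-Q_r$. If $P$ and $Q$ differ in $d_r$ rows of block $r$, then $D_r$ has $2d_r$ non-zero entries, each $\pm1$. Also $d_r\le s$ and $\sum_r d_r=d$.

For any set $R$ of ordered pairs of distinct blocks, put

$$x=\tfrac12(P+Q),\qquad y^R=\tfrac12\Big(P\otimes P+Q\otimes Q-\sum_{(r,t)\in R}D_r\otimes D_t\Big).$$

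We check that $(x,y^R)$ is feasible for (3.2). For empty $R$ it is the midpoint of two feasible solutions. Subtracting $D_r\otimes D_t$ preserves the equations, because $D_r$ and $D_t$ have zero row and column sums and disjoint supports. It preserves non-negativity, because it replaces the terms $P_r\otimes P_t+Q_r\otimes Q_t$ by $P_r\otimes Q_t+Q_r\otimes P_t$.

The cheapest of these solutions costs

$$V(P,Q)=\min_R\,a\cdot y^R=\tfrac12\big(\zeta(P)+\zeta(Q)\big)-\tfrac12\sum_{r\ne t}\max(0,X_{rt}),$$

where $X_{rt}=a\cdot(D_r\otimes D_t)$. The entries of $D_r\otimes D_t$ sum to zero, so $X=X_{rt}$ is distributed as a sum of $4d_rd_t$ independent variables uniform on $[-\frac12,\frac12]$. It is symmetric, with $EX^2=d_rd_t/3$ and $EX^4\le3(EX^2)^2$. Hölder's inequality $(EX^2)^3\le(E|X|)^2EX^4$ now gives

$$E\max(0,X)=\tfrac12E|X|\ge\tfrac16\sqrt{d_rd_t}\ge\frac{d_rd_t}{6s}.$$

Every assignment has expected cost $\frac12n^2$, and $\sum_{r\ne t}d_rd_t\ge d(d-s)\ge\frac12d^2$. Hence

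$$EV(P,Q)\le\tfrac12n^2-\frac{d^2}{24s}\le\tfrac12n^2-2\tau. \tag{3.4}$$

Each $y^R$ has entries in $[0,1]$ and vanishes outside the support of $x\otimes x$, which has size at most $4n^2$. So (3.3) applies with $N=4n^2$ to $V(P,Q)$. It also applies to the cost of each of the $n!$ assignments. In all we have at most $(n!)^2+n!=\exp(O(n\log n))$ random variables, and each deviates from its mean by $\tau$ or more with probability at most $\exp(-\Omega(n\log^2n))$. Thus, with probability $1-o(1)$,

$$V(P,Q)<\tfrac12n^2-\tau<\zeta_{\min}\quad\text{for all distant }P,Q\in\Pi. \tag{3.5}$$

Suppose that (3.5) holds, and take any completed tree. A set $C$ containing a distant pair would contain its midpoint, contrary to (ii). So any two members of $\Pi\cap C$ differ in fewer than $n/\log n$ rows. Given one member, any other is determined by the set of rows where it differs and by its entries in those rows. Hence

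$$|\Pi\cap C|\le2^n\,n^{n/\log n}=(2e)^n.$$

By (i), the tree has at least $|\Pi|/(2e)^n=n^{(1-o(1))n/2}$ leaves. $\square$
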